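\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\E{{\bf E}\,}
\def\P{{\bf P}}
\def\R{{\bf R}}
\def\T{{\bf T}}
\def\Z{{\bf Z}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\g{\gamma}
\def\s{\sigma}
\def\re{{\rm Re}\,}
\def\pf{\noindent{\it Proof.} }
\def\cqfd{\hfill$\blacksquare$\medbreak}
\title{An Arithmetical Formula for the Supremum\\ of Random Dirichlet Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the expected supremum of $|\sum_{n\le N}\pm a_nn^{-it}|$ for arbitrary coefficients, on the line and on every interval. The answer is expressed through the sets of frequencies having distinct subset sums. It holds on all compact abelian groups, and gives an arithmetical criterion for the almost sure uniform convergence of random Fourier series. For Gaussian coefficients we also prove bounds with optimal constants, on tori and on the discrete cube. For $a_n=n^{-\s}$, $0\le\s<1/2$, we find the order of the supremum on intervals of length $T\to\infty$ with $\log T=N^{\theta+o(1)}$, $0\le\theta<1$. Under the Riemann hypothesis, for complex Gaussian coefficients and $0<\theta<1/4$, the asymptotic constant is given by Dickman's function.
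\end{abstract}

\section{Introduction}
Throughout, $(\e_n)$ are independent random signs, and $(g_n)$ are independent complex Gaussian variables whose real and imaginary parts are independent ${\cal N}(0,1)$. Given complex numbers $a_1,\dots,a_N$, we are interested in
\begin{equation}\label{main}
\E\sup_{t\in\R}\Big|\sum_{n\le N}\e_na_nn^{-it}\Big|
\end{equation}
and in its analogue on an interval. For $a_n=n^{-\s}$, $0\le\s<1/2$, the order of (\ref{main}) is $N^{1-\s}/\log N$, by results of Hal\'asz and Queff\'elec (see \cite{Q}). Lifshits and Weber \cite{LW1,LW2} treated sums over smooth integers and weighted sums, and Weber \cite{W} went on to weights with $d(nm)\le d(n)d(m)$ for coprime $n,m$. Writing $\widetilde D_2(N)^2=\max_{m\le N}m^{-1}\sum_{k\le m}d(k)^2$, his main result contains the following.

\begin{thm}[\cite{W}]\label{t1}
Let $0\le\s<1/2$ and $a_n=d(n)n^{-\s}$, where $d\ge0$ is sub-multiplicative and, for some $\lambda<\sqrt2$ and all primes $p$,
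\begin{equation}\label{cond}
d(pn)\le C\,d(n),\qquad d(p^j)\le C\lambda^j .
\end{equation}
Suppose that the largest prime dividing an integer $n\le N$ with $d(n)\ne0$ is the $\tau$-th one, $\tau\ge3$. Then (\ref{main}) is at most
$C_{\s,d}\,\widetilde D_2(N)N^{1/2-\s}(\tau\log\log\tau/\log\tau)^{1/2}$, and $\log\log\tau$ can be omitted if $\tau\ge\sqrt N$.
\end{thm}

The lower bounds in these works descend from Bohr's inequality, which bounds the supremum from below by $\sum_p|a_p|$. For general coefficients, the theorems of Dudley, Fernique and Marcus--Pisier \cite{MP} express (\ref{main}) as an entropy integral on a torus of dimension $\pi(N)$. That integral does not show which arithmetical features of the coefficients matter. Our purpose is to identify them, with no assumption on $(a_n)$. It turns out that an averaged form of Bohr's inequality always gives the right order.

\medskip
Let $(\g_n)_{n\in I}$ be a finite family of characters of a compact abelian group $G$, repetitions being allowed. For an integer vector $\eta$, put $\g^\eta=\prod\g_n^{\eta_n}$ and $|\eta|=\sum|\eta_n|$. A \emph{relation} is a vector $\eta\in\{0,\pm1\}^I$ with $\g^\eta=1$. A set $Q\subset I$ is \emph{quasi-independent} if it supports no non-zero relation, and $\dim A$ is the largest size of a quasi-independent subset of $A$.

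By Kronecker's theorem, Dirichlet polynomials correspond to $G=\T^{\pi(N)}$ and $\g_n(z)=\prod_pz_p^{v_p(n)}$, where $v_p$ is the $p$-adic valuation. A set of integers is then quasi-independent exactly when its subset products are distinct. Define
\begin{align*}
B(a)&=\sup\Big\{\sum_n|a_n|\,\P\{n\in Q\}^{1/2}:\ Q\hbox{ a random quasi-independent set}\Big\},\\
B^*(a)&=\max\Big\{\sum_n|a_n|\sqrt{x_n}:\ x\ge0,\ \sum_{n\in A}x_n\le\dim A\hbox{ for all }A\subset I\Big\},\\
S(a)&=\int_0^\infty\E\dim(R_s)\,ds,
\end{align*}
where $R_s$ contains each $n$ independently with probability $\min(1,|a_n|^2/s^2)$. Put also
$$M(a)=\E\sup_{z\in G}\re\sum_ng_na_n\g_n(z).$$
Our main result is the following.

\begin{thm}\label{t2}
For every compact abelian group, every finite family of characters and all complex coefficients,
$$M(a)\asymp S(a)\asymp B(a)\asymp B^*(a),$$
and
\begin{equation}\label{formula}
\E\sup_{z\in G}\Big|\sum_n\e_na_n\g_n(z)\Big|\asymp\|a\|_2+\int_0^\infty\E\dim(R_s)\,ds .
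\end{equation}
The implied constants are absolute, and (\ref{formula}) also holds with $g_n$ in place of $\e_n$.
\end{thm}

To see the link with \cite{LW1,W}, let $P^+(n)$ be the largest prime factor of $n$. In each cell $\{n:P^+(n)=p\}$ on which $a$ does not vanish, choose one integer with probability proportional to $|a_n|^2$. The chosen integers are multiplicatively independent, so
$$B(a)\ge\sum_p\Big(\sum_{P^+(n)=p}|a_n|^2\Big)^{1/2}.$$
This is the kind of lower bound used there. Theorem \ref{t2} says that some random choice of frequencies is always sharp up to a constant. It also answers the Paley--Zygmund question on random Fourier series in terms of the spectrum alone.

\begin{cor}\label{c3}
Let $(\g_n)_{n\ge1}$ be characters of a compact abelian group. The series $\sum\e_na_n\g_n$ converges uniformly almost surely if and only if $a\in\ell^2$ and $\int_0^\infty\E\dim(R_s)\,ds<\infty$.
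\end{cor}

The closest earlier results are the arithmetical characterizations of Sidon sets by Pisier \cite{P} and Bourgain \cite{B}, and the work of Rodr\'iguez-Piazza \cite{RP}. The latter compares $(\dim A)^{1/2}$ with the largest value of the left side of (\ref{formula}) over unit vectors $a$ supported by a set $A$ of non-trivial characters. These are statements about sets, whereas Theorem \ref{t2} evaluates each individual polynomial. The proof combines their extraction arguments with the concavity of $M$ in the variances $|a_n|^2$. Up to a constant this concavity goes back to Pisier (see \cite{MP}); its exact form is due to Chen, Ho and Issa \cite{CHI}. Metric entropy is not used.

The exact form gives optimal constants. Let $R(a)$ be defined as $B^*(a)$, with $\dim A$ replaced by the rank of $(\g_n)_{n\in A}$. The rank is taken over ${\bf Q}$ for Dirichlet polynomials, and over ${\bf F}_2$ when $G=\{\pm1\}^k$.

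\begin{thm}\label{t4}
a) For Dirichlet polynomials with arbitrary coefficients,
\begin{equation}\label{sharp}
\sqrt{\frac\pi2}\,R(a)\le M(a)\le\sqrt{\frac\pi2}\,\sum_p\Big(\sum_nv_p(n)^2|a_n|^2\Big)^{1/2},
\end{equation}
with equality on both sides when $a$ is supported by the primes. If $a$ is supported by integers having at most $\Omega\ge1$ prime factors, counted with multiplicity, then also $M(a)\le C(\log2\Omega)^{1/2}R(a)$ with $C$ absolute.

b) For $G=\{\pm1\}^k$, arbitrary characters and arbitrary coefficients,
$$\sqrt{2/\pi}\ R(a)\le M(a)\le\sqrt{2\log2}\ R(a).$$
Neither constant can be improved independently of $k$.
\end{thm}

We now give three applications.

\medskip
{\it Example 1.} In \cite{W} it is suggested that another method is needed for weights subject only to a bound on prime powers. Take $d$, $\s$, $\tau$ as in Theorem \ref{t1}, but drop the first condition in (\ref{cond}). Sub-multiplicativity and partial summation give
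$$\sum_{n\le N}v_p(n)^2\frac{d(n)^2}{n^{2\s}}\le C_\s\widetilde D_2(N)^2N^{1-2\s}\sum_{j\ge1}\frac{j^2d(p^j)^2}{p^j}\le\frac{C_{\s,d}}p\,\widetilde D_2(N)^2N^{1-2\s}.$$
By Theorem \ref{t2} and (\ref{sharp}), the quantity (\ref{main}) is therefore at most
$$C_{\s,d}\,\widetilde D_2(N)N^{1/2-\s}(\tau/\log\tau)^{1/2}$$
in the whole range of $\tau$.

\medskip
{\it Example 2.} In Theorem \ref{t4} b), $M(a)$ is, up to sign, the mean ground state energy of an Ising spin glass with independent centered Gaussian couplings, on any hypergraph and with any variances. It is determined within the factor $\sqrt{\pi\log2}<1.48$ by maximizing a concave function over a matroid polytope. For unit variances on a connected edge-transitive graph with $v$ vertices and $e$ edges, a uniform spanning tree and the Cauchy--Schwarz inequality give $R(a)=\sqrt{e(v-1)}$.

\medskip
{\it Example 3.} A remark in \cite{W} points out that Kronecker's theorem is of no help on intervals of sub-exponential length. Theorem \ref{t2} covers these as well.

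\begin{cor}\label{c5}
Let $\lambda_1,\dots,\lambda_N$ be real and let $J$ be an interval of length $T>0$. Then, with absolute constants,
$$\E\sup_{t\in J}\Big|\sum_n\e_na_ne^{i\lambda_nt}\Big|\asymp\|a\|_2+\int_0^\infty\E\dim_T(R_s)\,ds,$$
where $\dim_TA$ is the largest size of a set $Q\subset A$ for which the integers $\lfloor T\lambda_n\rfloor$, $n\in Q$, have distinct subset sums. The same holds with $g_n$ in place of $\e_n$.
\end{cor}

For the coefficients $n^{-\s}$ we can be more precise. Let $\rho$ be Dickman's function, with $\rho(\infty)=0$, and put
$$V=\sum_{n\le N}n^{-2\s},\qquad \Phi(N,T)=\frac1{\sqrt{2V\log T}}\ \E\sup_{0\le t\le T}\Big|\sum_{n\le N}g_nn^{-\s-it}\Big| .$$
The denominator is the asymptotic size of the maximum of $T$ independent values of the sum.

\begin{thm}\label{t6}
Fix $0\le\s<1/2$. Let $N,T\to\infty$ with $\log\log T/\log N\to\theta\in[0,1)$.

a) Unconditionally,
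$$\sup_{\theta<\a<1}\Big(1-\frac\theta\a\Big)\Big(1-\rho\Big(\frac1\a\Big)\Big)\le\liminf\Phi^2\le\limsup\Phi^2\le1-\rho\Big(\frac1\theta\Big).$$
In particular, $\Phi\to1$ if and only if $\theta=0$.

b) If $\theta>0$ and $\zeta(s)$ has no zero in $\re s>1-\delta$ for some $\delta>2\theta$, then $\Phi^2\to1-\rho(1/\theta)$. Under the Riemann hypothesis this applies for $0<\theta<1/4$.
\end{thm}

So the order is $N^{1/2-\s}\sqrt{\log T}$ for every $\theta<1$, and by Corollary \ref{c5} this is also the order for random signs. We do not obtain the constant unconditionally when $\theta>0$. For $\log T=N^{1-o(1)}$, Corollary \ref{c5} remains valid, but we have not been able to evaluate $\dim_T$ there.

\section{Proof of Theorem \ref{t2}.}
We prove $M\le10S$, $S\le CB$, $B\le11M$ and $B\le B^*\le CB$, and then pass to random signs. These four quantities depend only on the moduli $|a_n|$ and are non-decreasing in them, so we assume $a_n\ge0$ when comparing them. After factoring out the common kernel of the $\g_n$, the group $G$ is the product of a torus and a finite group. Integrals over $G$ refer to the Haar probability.

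The first lemma is a form of the duality between random Fourier series and sub-Gaussian multipliers \cite{MP}.

\begin{lem}\label{mult}
There are numbers $0\le m_n\le\sqrt{\pi/2}$ with $M(a)\le\sum a_nm_n$ and
\begin{equation}\label{subg}
\int\exp\Big(\sum_nc_nm_n\re\g_n\Big)\le\exp\Big(\frac12\sum_nc_n^2\Big)\qquad\hbox{for all real }c_n .
\end{equation}
\end{lem}

\pf Let $z^*$ be a measurable maximizer of $\re\sum g_na_n\g_n$. Put $\mu_n=\E g_n\g_n(z^*)$ and $m_n=|\mu_n|$. Then $M(a)=\sum a_n\re\mu_n$ and $m_n\le\E|g_n|=\sqrt{\pi/2}$. Let $z$ be Haar distributed and independent of $g$. The product $z^*z$ is also independent of $g$, so the vector $\tilde g_n=g_n\g_n(z^*z)$ has the law of $g$. Moreover $\E(\tilde g_n\mid z)=\mu_n\g_n(z)$. Choose $|\omega_n|=1$ with $\omega_n\mu_n=m_n$, and apply the conditional Jensen inequality to $\exp\sum c_n\re(\omega_n\tilde g_n)$.\cqfd

The next lemma follows from \cite[Proposition 5.5]{CHI}. For completeness we derive it from Raufi's matrix Pr\'ekopa theorem \cite{R}, in the form of \cite[Theorem 1]{CE}. A $C^2$ map $h$ from $\R^k$ to the positive definite matrices is called \emph{N-log-concave} if, at each point and for all vectors $u_1,\dots,u_k$,
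\begin{equation}\label{nak}
\sum_{j,l}\langle(\partial_j\partial_lh)u_j,u_l\rangle\le\langle h^{-1}b,b\rangle,\qquad b=\sum_j(\partial_jh)u_j .
\end{equation}
Direct differentiation shows that this property is preserved by linear substitutions in the variable, and by multiplication by a smooth positive log-concave function. Raufi's theorem states that if $h(t,y)$ is N-log-concave, and integrable in $y$ for each $t$, then $\int h(t,y)\,dy$ is N-log-concave.

\begin{lem}\label{conc}
$M(a)$ is a concave function of the vector $(a_n^2)$.
\end{lem}

\pf An increasing sequence of finite subgroups has dense union in $G$, so we may assume $G$ finite. The covariance of $\re\sum g_na_n\g_n$ is translation invariant and linear in $(a_n^2)$. Put $\phi(x)=\log\sum_{z\in G}e^{x_z}$. Since $\beta^{-1}\phi(\beta x)\to\max_zx_z$ uniformly, it suffices to show that $\E\phi(X)$ is concave along a segment $K_0+sU$ of invariant covariances. As $\phi(x+c{\bf 1})=\phi(x)+c$, we may project $X$ on the hyperplane $H=\{\sum x_z=0\}$ and work there.

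Fix $x\in H$. Choose $z$ with probability proportional to $e^{x_z}$, and let $\xi\in H$ be the $z$-th basis vector minus its mean. The derivatives of $\phi$ of order at least two are the cumulants of $\xi$. Thus $h=\phi''$ is the covariance of $\xi$, which is positive definite on $H$. Condition (\ref{nak}) for $h$ involves only the symmetric part $W$ of the matrix with columns $u_j$. It reads
$${\rm Var}\langle W\xi,\xi\rangle-2\,{\rm tr}(WhWh)\le\langle h^{-1}b,b\rangle,\qquad b=\E\langle W\xi,\xi\rangle\xi .$$
The right side is the variance of the projection of $\langle W\xi,\xi\rangle$ on the linear functions of $\xi$. Every centered function of $z$ is such a linear function, so the right side equals ${\rm Var}\langle W\xi,\xi\rangle$. The trace being non-negative, $\phi''$ is N-log-concave.

Write $X=AY$ with $Y$ standard Gaussian, and let $\Psi(t)=\E\phi(t+X)$. Raufi's theorem, applied to $\phi''(t+Ay)e^{-|y|^2/2}$, shows that $\Psi''$ is N-log-concave. The vector $b=\Psi'''(0)[U,\cdot]$ is an invariant element of $H$, hence zero. By Gaussian integration by parts and (\ref{nak}),
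$\frac{d^2}{ds^2}\E\phi(X)=\frac14\Psi^{(4)}(0)[U,U]\le0$.\cqfd

The third tool is a lemma of Bourgain \cite{B}, whose argument we recall.

\begin{lem}\label{bourgain}
There is an absolute integer $K\ge2$ with the following property. If $A_1,\dots,A_J$ are disjoint quasi-independent sets with $|A_j|=K^j$, there are $Q_j\subset A_j$ with $|Q_j|\ge K^j/10$ whose union is quasi-independent.
\end{lem}

\pf Put $N_j=K^j$ and fix $j$. Call $\eta\in\{0,\pm1\}^{A_j}$ \emph{admissible} if $\g^\eta=\prod_{k\ne j}\g^{\nu_k}$ for some $\nu_k\in\Z^{A_k}$ with $N_k|\nu_k|\le N_j|\eta|$. The sum of two admissible vectors with disjoint supports is admissible.

For an integer $r\ge0$, the number of $\nu\in\Z^d$ with $|\nu|\le r$ is at most $2^l\binom{d+r}l$, where $l=\min(d,r)$. Take $d=N_k$, $r=\lfloor N_j^2/N_k\rfloor$ and $q=K^{|k-j|}$. Then $l\le N_j/q$ and $d+r\le2N_jq$, so this number is at most $(4eq^2)^{N_j/q}$. Multiplying over $k\neq j$, we find that for $K$ large the admissible vectors produce at most $e^{N_j/100}$ characters $\chi=\g^\eta$.

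For each $\chi$, the sum of $2^{-|\eta|}$ over all $\eta\in\{0,\pm1\}^{A_j}$ with $\g^\eta=\chi$ is at most 1. Indeed it is a Fourier coefficient of the probability density $\prod_{A_j}(1+\re\g_n)$. Now keep each element of $A_j$ independently with probability $1/4$. The set obtained supports an admissible vector of length at least $N_j/10$ with probability at most $e^{N_j/100}2^{-N_j/10}$. By Chebyshev's inequality, it has fewer than $N_j/5$ elements with probability at most $75/N_j$. For $K$ large we can avoid both events. Remove from this set the support of a longest admissible vector that it carries. There remains a set $Q_j$ with $|Q_j|\ge N_j/10$, which supports no non-zero admissible vector.

Suppose that $\eta\ne0$ is a relation on $\bigcup Q_j$, and choose $j$ maximizing $N_j\,|\eta_{|Q_j}|$. Then $\eta_{|Q_j}$ is non-zero and admissible, a contradiction.\cqfd

\begin{lem}\label{greedy}
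For all weights $w_n\ge0$,
$$\int_0^\infty\dim\{n:w_n>s\}\,ds\le22K\max_Q\sum_{n\in Q}w_n,$$
the maximum being over quasi-independent sets.
\end{lem}

\pf Call the maximum $W$. Let $s_0\le W$ be the largest weight of a non-trivial character, or 0 if there is none. For $j\ge1$, let $s_j$ be the largest $s>0$ with $\dim\{w\ge s\}\ge2K^j$, or 0 if there is none. For those $j\ge1$ with $s_j>0$, we can choose successively disjoint quasi-independent sets $A_j\subset\{w\ge s_j\}$ of size $K^j$, because $\sum_{k<j}K^k\le K^j$. Lemma \ref{bourgain} gives $\sum_{j\ge1}K^js_j\le10W$. The integrand vanishes for $s\ge s_0$, and is less than $2K^{j+1}$ for $s\ge s_{j+1}$. So the integral is at most $\sum_{j\ge0}2K^{j+1}s_j\le22KW$.\cqfd

\noindent{\bf Step 1: $M\le10S$.} We use, at every scale $s$, the selection argument of \cite{P,B,RP}. With $m_n$ from Lemma \ref{mult}, put
$$y_n=\min(a_n^2/s^2,\ m_n^2/6)<1,\qquad Y=\sum_ny_n .$$
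Thinning $R_s$, we obtain a set $R'\subset R_s$ which contains each $n$ independently with probability $y_n/4$. Let $\ell$ be the greatest length of a relation supported by $R'$. Removing the support of such a relation leaves a quasi-independent set, so $\dim R_s\ge|R'|-\ell$. We sum over all relations, including 0, and apply (\ref{subg}) with $c_n=y_n/m_n$ (and $c_n=0$ if $m_n=0$):
$$\E2^\ell\le\sum_{\g^\eta=1}\ \prod_{\eta_n\ne0}\frac{y_n}2=\int\prod_n(1+y_n\re\g_n)\le\int e^{\sum y_n\re\g_n}\le e^{Y/12}.$$
By Jensen's inequality, $\E\dim R_s\ge Y/4-Y/(12\log2)\ge Y/8$. Since $\int_0^\infty y_n\,ds=2a_nm_n/\sqrt6$, integration gives $S(a)\ge M(a)/(4\sqrt6)\ge M(a)/10$.

\medskip
\noindent{\bf Step 2: $S\le44KB$ and $B\le B^*\le\sqrt{22K}\,B$.} Let $U_n$ be independent and uniform on $[0,1]$, and put $w_n=a_nU_n^{-1/2}$. For each $s$, the set $\{n:w_n>s\}$ has the law of $R_s$. Let $Q$ be a quasi-independent set of greatest weight. For any event $A$ we have $\E U_n^{-1/2}{\bf 1}_A\le2\P(A)^{1/2}$. Hence, by Lemma \ref{greedy},
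$$S(a)\le22K\sum_na_n\E U_n^{-1/2}{\bf 1}_{\{n\in Q\}}\le44K\,B(a).$$

The inequality $B\le B^*$ is clear. Let $x$ satisfy the constraints defining $B^*$. For all $w\ge0$,
$$\sum_nw_nx_n=\int_0^\infty\sum_{w_n>s}x_n\,ds\le22K\max_Q\sum_{n\in Q}w_n .$$
Subsets of quasi-independent sets are quasi-independent. So, by separation, $x/(22K)$ is a convex combination of their indicators, and $B^*\le\sqrt{22K}\,B$.

\medskip
\noindent{\bf Step 3: $B\le11M$.} First let $b\ge0$ be supported by a fixed quasi-independent set $Q$. Put $\delta_n={\rm sgn}\,\re g_n$ and $\Pi=\prod_Q(1+\frac12\delta_n\re\g_n)$, and let $\Pi_n$ be this Riesz product without its $n$-th factor. Then $\int\Pi=\int\Pi_n=1$ and $\int\Pi_n\re\g_n=0$, whence
$$\int\Pi\,\delta_n\re\g_n=\frac14+\frac14\int\Pi_n\re(\g_n^2).$$
If $\g_n^2=1$, the last integral is 1. Otherwise its modulus is at most $\sum4^{-|\eta|}\le\frac12\sum2^{-|\eta|}\le\frac12$, the sums being over the non-zero $\eta\in\{0,\pm1\}^{Q\setminus\{n\}}$ with $\g^\eta=\g_n^2$. The imaginary parts of the $g_n$ are centered and independent of $\Pi$. Integrating the process against $\Pi$ therefore gives
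\begin{equation}\label{riesz}
M(b)\ge\kappa\sum_nb_n,\qquad\kappa=\tfrac18\sqrt{2/\pi}>\tfrac1{11}.
\end{equation}
Now let $Q$ be random and $x_n=\P\{n\in Q\}$. Put $b_n=a_nx_n^{-1/2}$ for $n\in Q$, and $b_n=0$ otherwise. Then $\E b_n^2\le a_n^2$, and Lemma \ref{conc} yields
\begin{equation}\label{average}
M(a)\ge\E M(b)\ge\kappa\,\E\sum_nb_n=\kappa\sum_na_n\sqrt{x_n}.
\end{equation}

\medskip
\noindent{\bf Step 4: random signs.} Let $E$ be the left side of (\ref{formula}) and $E_g$ its Gaussian version. We use the contraction principle \cite{K}: multiplying the terms by complex numbers of modulus at most 1 increases such expectations by a factor at most 2. Together with Jensen's inequality in the moduli $|g_n|$, it gives $E\le2E_g$.

The trivial characters contribute at most $2\|a\|_2$ to $E_g$. The sum $f$ of the other terms has mean zero on $G$. So the suprema of $\pm\re f$ and $\pm{\rm Im}\,f$ are non-negative, and $E_g\le2\|a\|_2+4M(a)$.

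Conversely, $E\ge c\|a\|_2$ by Khintchine's inequality. Split $g_n$ according to whether $|g_n|\le3$, and put $b_n=|a_ng_n|{\bf 1}_{\{|g_n|>3\}}$, so that $\E b_n^2=11e^{-9/2}|a_n|^2\le|a_n|^2/4$. The first part contributes at most $6E$ to $M(a)$. Given the moduli $|g_n|$, the second has independent uniform phases, and contributes at most $M(b)$ by Jensen's inequality. By Lemma \ref{conc},
$$M(a)\le6E+\E M(b)\le6E+M(a)/2 .$$
(This truncation is that of \cite{MP}.) Hence $E\asymp E_g\asymp\|a\|_2+M(a)$.\cqfd

\noindent{\it Proof of Corollary \ref{c3}.} An almost surely convergent Rademacher series in $C(G)$ has partial sums bounded in $L^1$ \cite{K}. The two conditions then follow from (\ref{formula}) and monotone convergence. Conversely, assume that they hold. For the tail $(a_n)_{n>k}$, the integrand in $S$ is at most $\E\dim R_s$, and also at most $s^{-2}\sum_{n>k}|a_n|^2$. By dominated convergence and (\ref{formula}), the series is Cauchy in $L^1(C(G))$. Its terms being independent, it converges almost surely.\cqfd

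\noindent{\it Proof of Corollary \ref{c5}.} Write $J=[t_0,t_0+T]$, $t=t_0+Tx$, and $T\lambda_n=k_n+\delta_n$ with $k_n=\lfloor T\lambda_n\rfloor$. Then $e^{i\lambda_nt}=e^{i\lambda_nt_0}e^{ik_nx}e^{i\delta_nx}$. Expand $e^{\pm i\delta_nx}$ in powers of $x$ and apply the contraction principle to each term. This shows that the expected supremum is within a factor $2e$ of $\E\sup_{0\le x\le1}|\sum\e_na_ne^{ik_nx}|$. Seven translates of $[0,1]$ cover the circle, and a translation changes this expectation by a factor at most 2. It remains to apply Theorem \ref{t2} on the circle. The Gaussian case is identical.\cqfd

\section{Proof of Theorem \ref{t4}.}
{\it Lower bounds.} By Edmonds' theorem \cite{E}, the vectors $x\ge0$ with $\sum_Ax_n\le{\rm rank}\,A$ for all $A$ are the convex combinations of indicators of linearly independent sets. On such a set the characters take their values independently. So (\ref{riesz}) is an equality there, with $\kappa=\E|g_1|=\sqrt{\pi/2}$ in case a) and $\kappa=\E|\re g_1|=\sqrt{2/\pi}$ in case b). Now (\ref{average}) gives $M(a)\ge\kappa R(a)$.

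\medskip
{\it Upper bound in b).} If $A$ has rank $r$, its characters all equal 1 on a subgroup of measure $2^{-r}$. Taking $c=m{\bf 1}_A$ in (\ref{subg}), we get $\sum_Am_n^2\le2r\log2$. So $x_n=m_n^2/(2\log2)$ is allowed in the definition of $R(a)$, and $M(a)\le\sum|a_n|m_n\le\sqrt{2\log2}\,R(a)$.

The lower constant is attained by independent characters. For the upper one, take all $2^k$ characters and $a_n=1$. The values of the process are then independent with variance $2^k$. Thus $M(a)\sim(2^{k+1}k\log2)^{1/2}$, while $R(a)\le(2^kk)^{1/2}$.

\medskip
{\it Upper bounds in a).} As in \cite{W}, we compare with a process which is a sum over the primes, but Lemma \ref{conc} takes the place of Slepian's lemma. Put $b_p^2=\sum_nv_p(n)^2|a_n|^2$, and discard the primes with $b_p=0$. Write $z_p=e^{i\vartheta_p}$, and let
$$Y=\re\sum_ng_na_n\g_n,\qquad X=\re\sum_pg'_pb_pz_p,$$
where $g'$ is an independent copy of $g$. Note that $\E(\partial_pY)^2=b_p^2$ at each point. If $\vartheta$ is the maximizer of $X$, then
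$$X(\vartheta+h)=X(\vartheta)-\sum_pb_p|g'_p|(1-\cos h_p).$$
It follows that, almost surely as $\epsilon\to0$,
$$\epsilon^{-2}\big[\sup(X+\epsilon Y)-X(\vartheta)-\epsilon Y(\vartheta)\big]\longrightarrow\sum_p\frac{(\partial_pY(\vartheta))^2}{2b_p|g'_p|}.$$
Since $1-\cos h\ge2h^2/\pi^2$ on $[-\pi,\pi]$, the left side lies between 0 and the integrable variable $C\sum_p\|\partial_pY\|_\infty^2/(b_p|g'_p|)$. Also $\E Y(\vartheta)=0$ and $\E|g'_p|=\E|g'_p|^{-1}=\sqrt{\pi/2}$. Therefore
$$\E\sup(X+\epsilon Y)=\Big(1+\frac{\epsilon^2}2+o(\epsilon^2)\Big)\sqrt{\frac\pi2}\sum_pb_p .$$
This says that $f(s)=\E\sup(\sqrt{1-s}\,X+\sqrt s\,Y)$ has derivative zero at $s=0$. By Lemma \ref{conc}, $f$ is concave. So $f(1)\le f(0)$, which is the right side of (\ref{sharp}). If $a$ is supported by the primes, all three members of (\ref{sharp}) equal $\sqrt{\pi/2}\sum|a_p|$.

Finally, let $Q$ be a quasi-independent subset of the support of $a$, of size $q$ and rank $r\ge1$. Its $2^q$ subset products are distinguished by their valuations at $r$ suitable primes, and these valuations have sum at most $q\Omega$. Hence
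$$2^q\le\binom{q\Omega+r}r\le\big(e(1+\Omega q/r)\big)^r,$$
and $q\le Cr\log2\Omega$. Thus $B^*(a)\le(C\log2\Omega)^{1/2}R(a)$, and Theorem \ref{t2} concludes.\cqfd

\section{Intermediate results.}
From now on $T$ is an integer, which is no loss, and $L=\log T$. We need a sharp lower bound for Gaussian maxima, obtained by the usual combination of the second moment method and concentration. Put $\psi(r)=2r_+/(1+r_+)$, where $r_+=\max(r,0)$. This function is non-decreasing and 2-Lipschitz.

\begin{lem}\label{second}
Fix $0<\kappa\le1$ and $\eta>0$. Let $X_1,\dots,X_T$ be a centered stationary Gaussian sequence with variance 1 and correlation $r(t)$. If
$$\sum_{0\le t<T}T^{\kappa\psi(r(t))}\le T^{1+\eta},$$
then $\E\max_tX_t\ge(\sqrt\kappa-\sqrt\eta-o(1))\sqrt{2L}$ as $T\to\infty$.
\end{lem}

\pf Let $u=\sqrt{2\kappa L}$ and $Z=\#\{t:X_t>u\}$, so that $\E Z=T^{1-\kappa-o(1)}$. For two variables with correlation $r$,
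$$\P\{X_s+X_t>2u\}\le e^{-u^2/(1+r_+)}=T^{-2\kappa+\kappa\psi(r)}.$$
Hence $\E Z^2\le2T^{2-2\kappa+\eta}$, and $\P\{Z>0\}\ge T^{-\eta-o(1)}$. By Gaussian concentration, this probability is also at most $\exp(-\frac12(u-\E\max X_t)_+^2)$.\cqfd

The correlations will be controlled by the largest prime factor. For $0<\a<1$ and $\eta>0$, put
$${\cal E}(\a,\eta)=\Big\{t\in\Z\cap[0,T]:\ \Big|\sum_{n\le N,\ P^+(n)>N^\a}n^{-2\s-it}\Big|>\eta V\Big\}.$$

\begin{lem}\label{large}
In the setting of Theorem \ref{t6}, fix $\eta>0$.

a) If $L/\log N\to\infty$ and $\theta<\a<1$, then $|{\cal E}(\a,\eta)|\le T^{\theta/\a+o(1)}$.

b) Under the hypothesis of Theorem \ref{t6} b), $|{\cal E}(1/2,\eta)|=O(1)$.
\end{lem}

\pf Let $\Theta(x,t)=\sum_{p\le x}p^{-it}$, and suppose that
\begin{equation}\label{good}
|\Theta(x,t)|\le\eta'\pi(x)\qquad\hbox{for all }x\in[N^\a,N].
\end{equation}
Write $n=mp$ with $p=P^+(n)$. For fixed $m$, the prime $p$ runs over a subinterval of $(N^\a,N/m]$. By partial summation, the sum of $p^{-2\s-it}$ over this subinterval has modulus at most $C_\s\eta'(N/m)^{1-2\s}/(\a\log N)$. Multiplying by $m^{-2\s}$ and summing over $m\le N$, we obtain $O_\s(\eta'V/\a)$. So for a small fixed $\eta'$, condition (\ref{good}) implies $t\notin{\cal E}(\a,\eta)$.

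a) Fix $x$ and let $k=\lfloor L/\log x\rfloor$. The Dirichlet polynomial $\Theta^k=\sum c_nn^{-it}$ has length at most $T$, and $\sum|c_n|^2\le k!\,\pi(x)^k$. For polynomials of that length, the discrete mean value theorem \cite[Theorem 9.4]{IK} gives $\sum_{0\le t\le T}|\sum c_nn^{-it}|^2\ll TL\sum|c_n|^2$. Therefore
$$\#\{t:|\Theta(x,t)|>\eta'\pi(x)\}\ll TL\Big(\frac k{\eta'^2\pi(x)}\Big)^k .$$
Uniformly in $x$, we have $k\le L\le x^{\theta/\a+o(1)}$, $\pi(x)=x^{1-o(1)}$ and $x^k=T^{1-o(1)}$. The count is thus at most $T^{\theta/\a+o(1)}$. At most $N=T^{o(1)}$ values of $x$ have to be considered.

b) Let $\epsilon>0$ be small. The partial fraction formula \cite[Theorem 9.6(A)]{Ti} and the hypothesis give
$$\frac{\zeta'}\zeta(s)\ll_\epsilon\log(|{\rm Im}\,s|+2)+|s-1|^{-1}\qquad(1-\delta+\epsilon\le\re s\le2).$$
Apply Perron's formula at a height in $[x,x+3]$ chosen away from the pole, and move the contour to $\re s=1-\delta+\epsilon$. For $t\ge2$ this gives
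$$\sum_{n\le x}\Lambda(n)n^{-it}\ll_\epsilon x/t+x^{1-\delta+2\epsilon}\log t .$$
The left side is $\Theta(x,t)\log x+o(x)$, uniformly in $t$. For $x\ge N^{1/2}$ and $t\le T$, the last term is $o(x)$, because $\delta>2\theta$. So (\ref{good}) holds with $\a=1/2$ for all $t\le T$ exceeding a constant.\cqfd

Put $F(\a)=\rho(1/\a)$. Dickman's theorem \cite[Chapter III.5]{T} and partial summation give
\begin{equation}\label{dick}
\sum_{n\le N,\ P^+(n)\le N^\a}n^{-2\s}=(F(\a)+o(1))V\qquad(0<\a\le1).
\end{equation}
We have $F(1/2)=1-\log2<1/3$. Moreover $F$ is convex on $(0,1/2]$. Indeed $F'(\a)=u\rho(u-1)$ with $u=1/\a$, and for $u>2$ the derivative of this expression in $u$ is $\rho(u-1)-\frac u{u-1}\rho(u-2)<0$.

\section{Proof of Theorem \ref{t6}.}
{\it Upper bound.} We split the sum according to whether $P^+(n)\le L$. As in Example 1, $\sum_{n\le N}v_p(n)^2n^{-2\s}\ll V/p$. By Theorem \ref{t2} and (\ref{sharp}), the terms with $P^+(n)\le L$ contribute, even on the whole line,
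$$\ll\sqrt V\Big(1+\sum_{p\le L}p^{-1/2}\Big)=o(\sqrt{VL}).$$
For the other terms put $f(t)=\sum g_nn^{-\s}(N/n)^{it}$, and let $V'$ be the corresponding part of $V$. By (\ref{dick}) and the continuity of $\rho$, we have $V'\le(1-\rho(1/\theta)+o(1))V$. Let $Z_k=\sup_{[k,k+1]}|f|$. Then
$$\E Z_k\le\E|f(k)|+\int_k^{k+1}\E|f'(t)|\,dt\ll\sqrt V,$$
because $\sum_{n\le N}n^{-2\s}\log^2(N/n)\ll V$. Each $Z_k$ is a $\sqrt{V'}$-Lipschitz function of $g$. Gaussian concentration then gives
$$\E\max_{0\le k<T}Z_k\le\sqrt{2V'L}+O(\sqrt V),$$
as required.

\medskip
{\it Lower bound in a).} Passing to subsequences, we may assume that $L/\log N$ is either bounded or tends to infinity.

In the first case $\theta=0$. We use the classical consequence of van der Corput's estimates \cite[Chapters IV and V]{Ti} that, for all $A,\eta>0$, one has $|\sum_{n\le x}n^{-it}|\le\eta x$ when $t_0(A,\eta)\le t\le x^A$. By partial summation, the correlation of $V^{-1/2}\re\sum_{n\le N}g_nn^{-\s-it}$ is $O(\eta)$ for $t_0\le t\le T$. Lemma \ref{second} with $\kappa=1$, followed by $\eta\to0$, gives $\liminf\Phi\ge1$.

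In the second case, fix $\a_0\in(\theta,1)$ and put
$$X_t=V_0^{-1/2}\,\re\sum_{n\le N,\ P^+(n)>N^{\a_0}}g_nn^{-\s-it},$$
where $V_0\sim(1-F(\a_0))V$ makes the variance 1. Omitting independent centered terms can only decrease the expected supremum, so
\begin{equation}\label{reduce}
\Phi\ge\big(1-F(\a_0)-o(1)\big)^{1/2}\ \E\max_{1\le t\le T}X_t\big/\sqrt{2L}.
\end{equation}
Let $\eta>0$. By Lemma \ref{large} a), the correlation $r(t)$ of $X$ is at most $\eta$, except for at most $T^{\theta/\a_0+o(1)}$ values of $t$. With $\kappa=1-\theta/\a_0$, the sum in Lemma \ref{second} is therefore at most $T^{1+2\eta}+T^{1+o(1)}$. Letting $\eta\to0$ and using (\ref{reduce}), we obtain a).

\medskip
{\it Lower bound in b).} Since $\zeta$ has zeros on the critical line, $\theta<1/4$. Take $\a_0\in(\theta,1/2)$ and $X$ as above. We show that $\kappa=1$ is now allowed. For $\a_0\le\a\le1/2$, the convexity of $F$ gives
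$$\bar r(\a):=\frac{F(\a)-F(\a_0)}{1-F(\a_0)}\le\frac13\cdot\frac{\a-\a_0}{1/2-\a_0}\le\frac13\cdot\frac{\a-\theta}{1/2-\theta}\le\frac{\a-\theta}{\a+\theta}.$$
The last step uses $\a+\theta\le3(1/2-\theta)$, which holds because $\theta<1/4$. Consequently
\begin{equation}\label{psi}
\psi(\bar r(\a))\le1-\theta/\a .
\end{equation}
Fix $\eta>0$ and choose $\a_0<\a_1<\dots<\a_J=1/2$ with $\theta/\a_{j-1}-\theta/\a_j\le\eta$. Put ${\cal E}_j={\cal E}(\a_j,\eta(1-F(\a_0)))$. If $t\notin{\cal E}_j$, we bound trivially the terms of $r(t)$ with $P^+(n)\le N^{\a_j}$, and (\ref{dick}) gives
$$r(t)\le\bar r(\a_j)+\eta+o(1).$$

By Lemma \ref{large} b), the elements of ${\cal E}_J$ contribute $O(T)$ to $\sum_tT^{\psi(r(t))}$. Sort the other $t$ by the least $j$ for which $t\notin{\cal E}_j$. The class $j=0$ contributes at most $T^{1+2\eta+o(1)}$. For $j\ge1$ the class is contained in ${\cal E}_{j-1}$. By Lemma \ref{large} a) and (\ref{psi}), it contributes at most
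$$T^{\theta/\a_{j-1}+1-\theta/\a_j+2\eta+o(1)}\le T^{1+3\eta+o(1)}.$$
Lemma \ref{second} now gives $\E\max X_t\ge(1-2\sqrt\eta-o(1))\sqrt{2L}$. Inserting this in (\ref{reduce}), and letting $\eta\to0$ and then $\a_0\to\theta$, we get $\liminf\Phi^2\ge1-\rho(1/\theta)$.\cqfd

\begin{thebibliography}{LW2}
\bibitem[B]{B} J. Bourgain, Sidon sets and Riesz products, {\it Ann. Inst. Fourier} {\bf 35} (1985), 137--148.
\bibitem[CHI]{CHI} H.-B. Chen, F.-H. Ho, V. Issa, Free energy of non-convex vector spin glasses, arXiv:2610.18744.
\bibitem[CE]{CE} D. Cordero-Erausquin, On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities, {\it Adv. Math.} {\bf 351} (2019), 96--116; arXiv:1801.04862.
\bibitem[E]{E} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in {\it Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.
\bibitem[IK]{IK} H. Iwaniec, E. Kowalski, {\it Analytic Number Theory}, Amer. Math. Soc., 2004.
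\bibitem[K]{K} J.-P. Kahane, {\it Some Random Series of Functions}, 2nd ed., Cambridge Univ. Press, 1985.
\bibitem[LW1]{LW1} M. Lifshits, M. Weber, On the supremum of random Dirichlet polynomials, {\it Studia Math.} {\bf 182} (2007), 41--65.
\bibitem[LW2]{LW2} M. Lifshits, M. Weber, On the supremum of some random Dirichlet polynomials, {\it Acta Math. Hungar.} {\bf 123} (2009), 41--64.
\bibitem[MP]{MP} M. B. Marcus, G. Pisier, {\it Random Fourier Series with Applications to Harmonic Analysis}, Princeton Univ. Press, 1981.
\bibitem[P]{P} G. Pisier, Arithmetic characterizations of Sidon sets, {\it Bull. Amer. Math. Soc.} {\bf 8} (1983), 87--89.
\bibitem[Q]{Q} H. Queff\'elec, H. Bohr's vision of ordinary Dirichlet series; old and new results, {\it J. Anal.} {\bf 3} (1995), 43--60.
\bibitem[R]{R} H. Raufi, Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem, preprint, 2013.
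\bibitem[RP]{RP} L. Rodr\'iguez-Piazza, Caract\'erisation des ensembles $p$-Sidon p.s., {\it C. R. Acad. Sci. Paris} {\bf 305} (1987), 237--240; and Thesis, Universidad de Sevilla, 1991.
\bibitem[T]{T} G. Tenenbaum, {\it Introduction to Analytic and Probabilistic Number Theory}, Cambridge Univ. Press, 1995.
\bibitem[Ti]{Ti} E. C. Titchmarsh, {\it The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford Univ. Press, 1986.
\bibitem[W]{W} M. Weber, Supremum of random Dirichlet polynomials with sub-multiplicative coefficients, arXiv:0904.2316.
\end{thebibliography}
\end{document}
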